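# The Storage Cost of Load Balancing with Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much storage is needed to balance the demand for $n$ indivisible objects over $n$ nodes, when the demand is unknown at storage time and known at routing time. Let $\mathcal I$ be the maximum node load divided by its ideal value. For demand that is uniform on the simplex, replication needs a storage overhead of order $\log n$ to keep $\mathcal I$ bounded. We show that coding removes the dependence on $n$. For each fixed overhead $d>1$, the best linear schemes satisfy
$$(e^{\mathcal I-1}-1)(e^{d-1}-1)=\Theta(1)$$
with high probability as $n\to\infty$, with absolute constants. Thus overhead $1+s$ gives $\mathcal I=\log(1/s)+O(1)$ for $s\le1$, and a large overhead $d$ gives $\mathcal I=1+\Theta(e^{-d})$. We then show that a single binary code of overhead $1+s$ has bounded imbalance for every demand vector whose ratio of normalized $\ell_p$ norm to mean is bounded, for any fixed $p>1$. Linear schemes of bounded overhead can keep $\mathcal I$ bounded under all rankings of a Zipf demand exactly when its exponent is below $1$. We also obtain constant-rate batch codes for all multisets of $n$ requests whose squared multiplicities sum to $O(n)$.

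## I. Introduction

A storage system fixes its data layout before it learns which objects will be popular. Redundancy lets it move requests away from busy nodes later. The design question is how much redundancy a given level of balance requires, and whether this amount must grow with the system.

In the dynamic setting, two random choices per request already improve balance greatly [4]. Storage is more constrained, because all requests for an object share the same choices. Aktaş, Behrouzi-Far, Soljanin and Whiting [1] captured this constraint in a static model, with the demand vector drawn uniformly from a simplex. They found $\mathcal I=\Theta(\log n)$ without redundancy, and $\mathcal I=\Theta(\log(n)/d)$ for clustering and cyclic designs with $d=o(\log n)$ replicas. Their bounds give constant imbalance at $d=\Theta(\log n)$. (The vanishing rate printed for that case in [1, Thm. 3] cannot be read literally, since $\mathcal I\ge1$.) They also studied XOR's of a fixed number of objects. The imbalance stated for those schemes still grows with $n$ when the overhead is bounded. Aktaş and Soljanin [2] extended the analysis of replication to other designs and demand laws. The general problem of covering a demand distribution with minimum storage is posed in [3, Sec. III-B].

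Batch codes [5], [6] take a worst-case view and must serve every multiset of requests. Spreading requests over the query sets of a smooth local decoder gives an imbalance of the order of the query complexity. This is $\exp(\tilde O(\sqrt{\log n}))$ for the high-rate codes of [7]. By the bound of Katz and Trevisan [8], it cannot be constant at constant rate.

In all of these results, the storage overhead or the imbalance grows with $n$. We ask three questions.

**Q1** In the model of [1], what is the least imbalance at a given overhead, over all linear schemes?

**Q2** Can one layout of constant overhead handle heavy-tailed demand, with an arbitrary ranking of the objects?

**Q3** How much skew is too much for replicas, for recovery from a single XOR, and for general linear codes?

**Our contribution:** We give the following answers.

**A1:** With $R\le n$ redundant symbols and $R\to\infty$, the optimal imbalance is $\log(n/R)+O(1)$ with high probability (Theorem 1). A scheme designed after seeing the demand can improve on this by only an additive constant. At a large fixed overhead $d$, the optimum is $1+\Theta(e^{-d})$ (Theorem 2). Hence the overhead needed to run at a fraction $1-\delta$ of total capacity is $\log(1/\delta)+O(1)$, however large the system is.

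**A2:** Yes. For every $d>1$ and all large $n$, one binary scheme of overhead at most $d$ satisfies
$$\mathcal I\le1+\varepsilon(p,d)\,\|\rho\|_p/\|\rho\|_1$$
for all demand vectors $\rho$ and all $p>1$. The norms are normalized, and $\varepsilon(p,d)\to0$ as $d\to\infty$ (Theorem 3). Indivisible requests can also be served, with $O(1+\|\rho\|_p)$ reads per symbol (Theorem 4).

**A3:** Consider Zipf demand with exponent $\beta$ and unknown ranking. Bounded overhead and bounded imbalance are compatible exactly when $\beta=0$ for replicas, $\beta<1/2$ for recovery from a single XOR, and $\beta<1$ for linear codes (Corollary 2). The exponents measured for web traffic in [9] lie between $1/2$ and $1$.

The constructions use codes of many sizes at once. Very popular objects need many recovery sets. But such objects are rare, so their recovery sets can be large, and large recovery sets cost little storage. The difficulty is to keep the resulting recovery traffic small at every node, especially at nodes that are already busy.

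We use four known tools. Lemma 1 adapts the expander argument behind the one-probe data structures of Buhrman, Miltersen, Radhakrishnan and Venkatesh [10] (see also [11]). Lemma 5 is a redundancy bound for affine-geometry codes, in the form given by Guo, Kopparty and Sudan [12]. The rounding in Theorem 4 follows Beck and Fiala [13]. Theorem 5(c) adapts the sampling argument of [8].

Sec. II gives the model. Secs. III and IV answer Q1, Sec. V answers Q2, and Sec. VI answers Q3.

## II. System Model and Performance Metrics

### A. Storage and Access Model

As in the main case of [1], there are $n$ objects $o_1,\dots,o_n$ and $n$ nodes of equal capacity. Objects are not split into pieces.

**Definition 1.** A *linear scheme* is a list of *symbols*, each placed on one node. A symbol is a nonzero linear combination of the objects over a fixed field, and together the symbols determine all objects. A scheme with $n+R$ symbols has *redundancy* $R$ and *overhead* $1+R/n$. An *XOR scheme* is a linear scheme over $\mathbb F_2$. A *balanced scheme of overhead at most $d$* has at most $dn$ symbols in total and at most $\lceil d\rceil$ on each node.

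A *recovery set* for $o_i$ is a set of nodes whose symbols determine $o_i$. The demand $\rho_i\ge0$ for $o_i$ may be divided arbitrarily among its recovery sets. A portion sent to a recovery set is added in full to the load of each node in that set.

A recovery of $o_i$ is *simple* if it reads one symbol in which $o_i$ occurs, together with a plain copy of each other object occurring in that symbol. Reading a replica is simple, and so are the XOR recoveries of [1].

Our lower bounds allow any field and any placement. Our constructions are balanced XOR schemes. In them we bound the rate at which each symbol is read. The load of a node is at most the sum of these rates over its symbols.

### B. Offered Load Model

*Uniform demand* means that $\rho$ is uniform on $\{\rho\ge0:\sum_i\rho_i=\Sigma\}$. Up to scaling, $\rho$ is then a vector $X$ of independent unit-mean exponential variables. *Zipf demand* with exponent $\beta\ge0$ means $\rho_i\propto\pi(i)^{-\beta}$ for a permutation $\pi$, called the ranking. We use the normalized norms
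$$\|\rho\|_p=\Bigl(\frac1n\sum_i\rho_i^p\Bigr)^{1/p},$$
which are nondecreasing in $p$.

### C. Performance Metrics

**Definition 2.** Let $\Lambda(\rho)$ be the least possible maximum node load when $\rho$ is served. For $\rho\ne0$, the *imbalance* is $\mathcal I=\Lambda(\rho)/\|\rho\|_1$.

The imbalance is at least $1$ and is invariant under scaling of $\rho$. For uniform demand we therefore take $\rho=X$. The robustness metric of [1] is $\mathcal P_\Sigma=\Pr\{\mathcal I<n/\Sigma\}$.

### D. Note on the Proofs and the Notation

The longer proofs are in the Appendix. Logarithms are natural, $x_+=\max(x,0)$, $\log_+x=\log\max(x,1)$, and $y(S)=\sum_{i\in S}y_i$. We write w.h.p. for "with probability tending to $1$ as $n\to\infty$". Schemes are fixed before the demand is drawn unless we say otherwise. The constructions are probabilistic. Their constants are large, and we have not optimized them.

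## III. Load Balancing with Little Redundancy

### A. Expander Interlude

A *random $(D,B)$ grouping* consists of $D$ independent partitions of the objects. For each partition, divide $n$ slots into $B$ groups of size $\lfloor n/B\rfloor$ or $\lceil n/B\rceil$, and assign objects to slots by a uniformly random bijection. Each object thus belongs to $D$ groups.

**Lemma 1.** Let $k,M\ge1$ be real, and let $w\ge2$ and $E\ge\log M+3$ be integers. Put $D=wE$ and $B=\lceil30wk\rceil$, so that there are at most $31w^2Ek$ groups. Fix a set $U$ of at most $Mk$ objects. With probability at least $1-Me^{-E}/k$, the following holds for every $S\subseteq U$ with $|S|\le k$.

Each $i\in S$ can be made the *owner* of $D-E$ of its groups, so that no group has two owners, and each $u\in U$ belongs to at most $2E$ groups owned by objects other than $u$.

*Proof.* See Appendix A.

If we store the XOR of each group, an owner can be recovered from any of its groups. The lemma limits the traffic that this imposes on the objects of $U$.

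### B. Evaluating $\mathcal I$

We use one grouping for each dyadic range of excess demand above a threshold $t$. For each grouping, $U$ consists only of the objects that lack the spare capacity to absorb its traffic. This keeps the number of partitions in that grouping independent of $n/R$.

**Lemma 2.** Let $R\le n$ and $t\ge\log(2^{26}n/R)$, and suppose $ne^{-t}\to\infty$. There is a list of at most $R$ XOR's with the following property. W.h.p., $X$ can be served by simple recoveries from the objects and these XOR's, reading object $u$ at rate $y_u$ and XOR $g$ at rate $z_g$, where
$$y_u\le t+4,\qquad z_g\le1,\qquad \sum_u(y_u-X_u)_++\sum_gz_g\le2^{42}\,\frac nR\,ne^{-t}.$$

*Proof.* See Appendix B.

The matching lower bound is deterministic. It does not assume that the objects are stored in plain form.

**Lemma 3.** Consider a linear scheme with redundancy at most $R$, where $R$ is an integer and $2R+1\le n$. For every $\rho$, the load $\Lambda(\rho)$ is at least the $(2R+1)$-th largest entry of $\rho$.

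*Proof.* See Appendix C.

**Theorem 1.** Let $R=R_n\le n$ be integers with $R\to\infty$, and let the demand be uniform.

1. There are balanced XOR schemes with redundancy at most $R$ for which $\mathcal I\le\log(n/R)+24$ w.h.p., using only simple recoveries.
2. W.h.p., every linear scheme with redundancy at most $R$ has $\mathcal I\ge\log(n/R)-2$. This includes schemes chosen after the demand is drawn.

*Proof.* W.h.p. $\|X\|_1=1+O(n^{-1/3})$. For the first part, apply Lemma 2 with $t=\log(2^{26}n/R)$. Place one object and at most one XOR on each node. The loads are at most $t+5<\log(n/R)+23.1$.

The second part is trivial if $3R>n$. Otherwise, the number of entries of $X$ above $\log(n/(3R))$ is binomial with mean $3R$. It exceeds $2R$ w.h.p., and Lemma 3 applies. ∎

**Remark 1.** Redundancy $R=sn$ gives bounded imbalance for every fixed $s>0$. In comparison, replication with overhead $d$ has $\mathcal I\ge(1-o(1))\log(n)/(2d)$ w.h.p., whatever the placement. This follows from Theorem 5(a) below.

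## IV. Load Balancing with $d$-fold Redundancy

To bring $\mathcal I$ close to $1$, almost all requests must be served by single nodes. We therefore spend all but a constant amount of the overhead on replicas, and use Lemma 2 for the rare large demands.

Place $a$ copies of each object, and three copies of each of $n$ further symbols, using $a+3$ independent uniformly random bijections onto the nodes. For a set $S$ of symbols, let $N(S)$ be the set of nodes holding their copies. For a set $T$ of nodes, let $N(T)$ be the set of objects with a copy in $T$.

**Lemma 4.** Fix a sufficiently large integer $a$, and let $\xi=2/\sqrt a$. The following hold w.h.p.

- **(E1)** $|N(S\cup S')|\ge(a-2)|S|+|S'|$ for all sets $S$ of objects and $S'$ of further symbols with $|S|,|S'|\le a^{-5}n$.
- **(E2)** $|N(S)|\ge\min(a|S|/5,\,n/2)$ whenever $S$ is a set of objects or a set of nodes.
- **(E3)** $|N(S)|>(1-\xi)n$ for every set $S$ of at least $\xi n$ objects.

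*Proof.* See Appendix D.

**Theorem 2.** There are absolute constants $d_0$ and $C$ such that the following hold under uniform demand.

1. For each fixed $d\ge d_0$, there are balanced XOR schemes of overhead at most $d$ for which $\mathcal I\le1+Ce^{-d}$ w.h.p., using only simple recoveries.
2. For each fixed $d\ge1$, every sequence of linear schemes of overhead at most $d$ has $\mathcal I\ge1+e^{-d}/3$ w.h.p.

*Proof.* See Appendix E.

Theorems 1 and 2 are the two ends of a single tradeoff.

**Corollary 1.** Let $\Phi=(e^{\mathcal I-1}-1)(e^{d-1}-1)$. There are absolute constants $c_1,c_2>0$ such that the following holds for each fixed $d>1$ under uniform demand. Every sequence of linear schemes of overhead at most $d$ has $\Phi\ge c_1$ w.h.p. Some sequence of balanced XOR schemes of overhead at most $d$ has $\Phi\le c_2$ w.h.p.

*Proof.* Let $s=d-1$, and note that $s\le e^s-1\le2s$ for $s\le1$. For the upper bound, use Theorem 1 with $R=\lfloor\min(s,1)n\rfloor$ if $d<d_0$, and Theorem 2 otherwise. For the lower bound, Theorem 1 gives $\Phi\ge e^{-3}-e^{-4}$ if $s\le e^{-4}$. For larger $s$, Theorem 2 gives $\Phi\ge(1-e^{-s})/(3e)$. ∎

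**Remark 2.** Fix a small $\delta>0$ and let $\Sigma=(1-\delta)n$. For an absolute constant $C'$, overhead $\log(1/\delta)+C'$ suffices for $\mathcal P_\Sigma\to1$. Overhead $\log(1/\delta)-C'$ forces $\mathcal P_\Sigma\to0$ for all linear schemes.

## V. Load Balancing under Arbitrary Demand

### A. One Scheme for All Demand Vectors

A group that stores one XOR gives its owner one recovery set. Heavy tails require many recovery sets per group, and we obtain them from the following codes.

**Lemma 5** (cf. [12, Thm. 1.3]). For each integer $h\ge2$ there is $\gamma>0$ such that the following holds for all large $Q=2^\ell$. The binary code of functions $\mathbb F_Q^h\to\mathbb F_2$ that sum to zero on every affine line has dimension at least $Q^h-Q^{h-\gamma}$.

*Proof.* We include the short argument in Appendix F.

Each position of this code is the XOR of the other positions on any line through it. These *punctured lines* are pairwise disjoint.

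**Lemma 6.** Let $h\ge4$ be an integer, $p=h/(h-3)$, and $s>0$. There is $\ell_0=\ell_0(h,s)$ such that, for every $n$, some list of at most $sn$ XOR's has the following property. Whenever $\|\rho\|_p\le1$ and $\ell_1\ge\ell_0$ is an integer, all demands $\rho_i>2^{(h-3)\ell_1}$ can be served together from the objects and these XOR's, with each symbol read at rate at most $2^{h-\ell_1}$.

*Proof.* See Appendix G.

**Theorem 3.** There is a finite function $\varepsilon(p,d)$ of $p,d>1$, tending to $0$ as $d\to\infty$ for each $p$, with the following property. For every $d>1$ and all sufficiently large $n$, there is a balanced XOR scheme of overhead at most $d$ such that
$$\Lambda(\rho)\le\|\rho\|_1+\varepsilon(p,d)\,\|\rho\|_p\qquad\text{for all }\rho\ge0\text{ and all }p>1.$$

*Proof.* See Appendix H.

**Remark 3.** The service capacity region $\{\rho:\Lambda(\rho)<1\}$ of this scheme contains all $\rho\ge0$ with $\|\rho\|_p<1/(1+\varepsilon(p,d))$. No scheme admits a radius larger than $1$, even with unlimited storage, because the all-ones vector has $\Lambda\ge1$.

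### B. Connection with Batch Codes

In a batch code, each request must be assigned whole to one set of symbols.

**Theorem 4.** For all $p>1$ and $s>0$ there is $C=C(p,s)$ with the following property. For every $n$, some systematic binary linear code of dimension $n$ and length at most $(1+s)n$ serves every multiset of requests, with multiplicities $\rho\in\mathbb Z_{\ge0}^n$, reading each symbol at most $C(1+\|\rho\|_p)$ times.

*Proof.* See Appendix I.

**Remark 4.** Take $p=2$, fix $K$, and store $\lceil C(1+\sqrt K)\rceil$ copies of this code. The resulting code has constant rate and provides pairwise disjoint sets of symbols for every multiset with $\sum_i\rho_i^2\le Kn$. With $K=3$, this covers $n$ independent uniform requests w.h.p. Some restriction on the multiset is necessary, since unrestricted batches of linear size force the rate to zero [5], [8].

## VI. Limits of Replicas, XOR's and Linear Codes

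**Theorem 5.** Fix a linear scheme of overhead at most $d$. For each statement below there is a set $G$ of at least $n/2$ objects, depending only on the scheme, such that the statement holds whenever $\rho$ is served with maximum load at most $L>0$.

- **(a)** If only plain copies are stored, then $\max_{i\in G}\rho_i\le2dL$.
- **(b)** If only simple recoveries are used, then $\frac1n\sum_{i\in G}\rho_i^2\le2d^2L^2$.
- **(c)** In all cases, $\frac1n\sum_{i\in G}\rho_i\log_+(\rho_i/L)\le2L\log(8d)$.

*Proof.* See Appendix J.

Say that a class of schemes *balances* the Zipf exponent $\beta$ if there are constants $d$ and $L$ such that, for all large $n$, one scheme in the class has overhead at most $d$ and imbalance at most $L$ for all $n!$ rankings.

**Corollary 2.** The balanced exponents are exactly as follows. In each positive case, any $d>1$ suffices.

| Class | Balanced exponents |
|---|---|
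| Replication | $\beta=0$ |
| Linear schemes with simple recoveries | $0\le\beta<1/2$ |
| All linear schemes | $0\le\beta<1$ |

*Proof.* See Appendix K.

**Remark 5.** Suppose, as in [2], that the demands are independent copies of a variable $Y$, here with finite positive mean. Combine Theorems 3 and 5(c) with the law of large numbers. Linear schemes of bounded overhead can have bounded imbalance w.h.p. if $\mathbb EY^p<\infty$ for some $p>1$, and only if $\mathbb E[Y\log_+Y]<\infty$. The sufficient condition covers every Pareto law with finite mean.

## VII. Conclusions

The logarithmic storage cost of load balancing found in [1] disappears when XOR's of many sizes are combined. Under uniform demand, we determined the tradeoff for linear schemes up to the absolute constants in Corollary 1. Constant overhead also suffices for all demands with a bounded normalized moment of some order above one.

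Our results concern static routing, which uses the whole demand vector. We leave open the gap between the two moment conditions in Remark 5, the extension of Theorem 1 to nonlinear codes, and explicit constructions with practical constants.

## VIII. Appendix

### A. Proof of Lemma 1

We first show that, with the stated probability,
$$\text{every }A\subseteq U\text{ with }|A|\le2k\text{ meets at least }(D-E)|A|\text{ groups.}\tag{1}$$
Let $m=|A|\ge1$ and $x=m/(2k)\le1$. Reveal the $Dm$ slots of the objects in $A$ one at a time. If $B>n$, no group is met twice. Otherwise, each step lands in a group already met with conditional probability at most $m\lceil n/B\rceil/n\le2m/B$. A violation of (1) needs more than $Em$ such steps, so its probability is at most
$$\binom{Dm}{Em}\Bigl(\frac{2m}B\Bigr)^{Em}\le\Bigl(\frac{2ex}{15}\Bigr)^{Em}\le(x/e)^{Em}.$$
There are at most $(eM/(2x))^m$ sets $A$ of size $m$. Put $b=Me^{1-E}/2\le e^{-2}/2$. The total failure probability is at most $\sum_{m\ge1}b^m m/(2k)\le Me^{-E}/k$.

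Now assume (1), and let $S$ be nonempty. Start with $A=S$. While some $u\in U\setminus A$ belongs to more than $2E$ groups met by $A$, add $u$ to $A$. If $|A|$ reached $2|S|$, then $A$ would meet fewer than $D|S|+(D-2E)|S|=(D-E)|A|$ groups, contrary to (1). The process therefore stops with $|A|<2k$.

By (1) and Hall's theorem, we can give each member of $A$ exactly $D-E$ of its groups, with no group given twice. A member of $A$ belongs to at most $E$ groups given to others. A member of $U\setminus A$ belongs to at most $2E$, by the stopping rule. Keep only the assignments to $S$. ∎

### B. Proof of Lemma 2

**Construction.** Let $K=2^{-26}R$ and $K_0=ne^{-t}\le K$. For $j\ge0$ put
$$k_j=2^{14-6j}K,\qquad w_j=2^{2j+1},\qquad E_j=2^{j+4},\qquad M_j=\exp(2^{j+3}).$$
For each $j$ with $k_j\ge1$, draw a $(D_j,B_j)$ grouping as in Lemma 1, independently of $X$. Call it layer $j$, and store the XOR of each of its nonempty groups. The number of XOR's is at most
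$$\sum_j31w_j^2E_jk_j\le31\cdot2^{21}K\le R.$$

**A likely event.** Define
$$S_j=\{i:\lfloor2^{j-1}\rfloor<X_i-t\le2^j\},\qquad U_j=\{u:X_u>t-2^{j+2}\}\supseteq S_j.$$
Their sizes are binomial. The sequence $2^{6j}e^{-\lfloor2^{j-1}\rfloor}$ is largest at $j=4$, where it is below $2^{13}$. Hence
$$\mathbb E|S_j|\le K_0e^{-\lfloor2^{j-1}\rfloor}\le2^{13-6j}K_0,\qquad \mathbb E|U_j|\le K\exp(2^{j+2})\le M_jk_j/2.$$
Apply Chebyshev's inequality and sum over $j$. With probability $1-O(1/K_0)$,
$$|S_j|\le2^{14-6j}K_0\le k_j\quad\text{and}\quad|U_j|\le M_jk_j\qquad\text{for all }j\ge0.\tag{2}$$
In particular, $S_j$ is empty when $k_j<1$.

Condition on an $X$ satisfying (2), and apply Lemma 1 to layer $j$ with $U=U_j$. The total failure probability is at most $\sum_j\exp(-2^{j+3})/k_j=O(1/K)$. By averaging, we can fix the groupings so that, w.h.p. over $X$, both (2) and the conclusion of Lemma 1 hold in every layer.

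**Routing.** Serve $\min(X_i,t)$ from the plain copy of $o_i$. If $i\in S_j$, divide the remaining demand equally among the $D_j-E_j\ge D_j/2$ groups that $i$ owns in layer $j$. Each group carries rate at most $2^{j+1}/D_j\le1$, which bounds $z_g$.

Layer $j$ reads any object $u$ at rate at most $2^{j+1}$. If $u\in U_j$, the rate is at most $2E_j\cdot2^{j+1}/D_j=2^{1-j}$. So the layers with $u\in U_j$ contribute at most $4$ in total. Every other layer satisfies $2^{j+2}\le t-X_u$. By a geometric sum, those layers contribute at most $(t-X_u)_+$. Thus
$$y_u\le\min(X_u,t)+4+(t-X_u)_+=t+4.$$

Finally, a recovery in layer $j$ reads at most $\lceil n/B_j\rceil\le2^{4j+1}n/K$ symbols. By (2), the total read rate caused by the layers is at most
$$\sum_{j\ge0}2^{14-6j}K_0\cdot2^j\cdot2^{4j+1}\frac nK=2^{42}K_0\frac nR.\qquad∎$$

### C. Proof of Lemma 3

Write $\Lambda=\Lambda(\rho)$. Suppose that a set $H$ of $k=2R+1$ objects has $\rho_i>\Lambda$ for all $i\in H$. Identify symbols with their coefficient vectors in $\mathbb F^n$, and $o_i$ with the unit vector $e_i$.

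**Step 1: Reduction to $H$.** Extend $\{e_i:i\in H\}$ to a basis using $n-k$ stored symbols, and pass to the quotient by the span of those symbols. The quotient has dimension $k$. Let $V_v$ be the image of the span of the symbols on node $v$. Then
$$\sum_v\dim V_v\le k+R.\tag{3}$$
Discard the nodes with $V_v=0$, and let $n'$ nodes remain. Every recovery set $A$ of an object $i\in H$ still satisfies $e_i\in\sum_{v\in A}V_v$.

**Step 2: Finding distinct hosts.** Let $S$ consist of those $i\in H$ for which $e_i\in V_v$ for some $v$, and choose such a host $v(i)$. Each recovery of an object in $H\setminus S$ uses at least two remaining nodes. Counting the total load gives $n'>2k-|S|$.

Node $v$ hosts at most $\dim V_v$ objects. By (3), the number of distinct hosts is at least
$$|S|-\sum_v(\dim V_v-1)\ge|S|-(k+R)+n'>R+1.$$
Choose $T\subseteq S$ of size $R+1$ with distinct hosts.

**Step 3: Too many dependencies.** For every nonempty $T'\subseteq T$, we have $\rho(T')>\Lambda|T'|$. Hence some $i\in T'$ has a recovery set avoiding all hosts of $T'$. Removing such objects one at a time orders $T$ as $i_1,\dots,i_{R+1}$, where $i_j$ is recoverable without $v(i_j),\dots,v(i_{R+1})$.

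Subtract the representation of $e_{i_j}$ in $V_{v(i_j)}$ from this recovery. The result is an element of the kernel of the sum map on $\bigoplus_vV_v$. It is nonzero at $v(i_j)$ and zero at $v(i_l)$ for $l>j$. These $R+1$ kernel elements are therefore independent. But the sum map is onto the quotient, so by (3) its kernel has dimension at most $R$. This is a contradiction. ∎

### D. Proof of Lemma 4

**(E1).** Let $m=|S|+|S'|\ge1$, and reveal the $a|S|+3|S'|\le am$ placements in turn. Each hits a node already used with conditional probability at most $2am/n$. A violation needs more than $2m$ such hits. The union bound for size $m$ is
$$\binom{2n}m\binom{am}{2m}\Bigl(\frac{2am}n\Bigr)^{2m}\le\Bigl(\frac{2e^3a^4m}n\Bigr)^m.$$
For $m\le2a^{-5}n$ and large $a$, the base is at most $1/2$. The sum over $m$ is thus $O(a^4/n)$.

**(E2).** We always have $|N(S)|\ge|S|$. A violation with $|N(S)|=m=\nu n$ has $m/n<1/2$ and $5m/a<|S|\le m$. Use $\binom n{\nu n}\le\nu^{-2\nu n}$, which holds for $\nu\le1/2$. For given $m$ and $|S|$, the probability of a violation is at most $\binom nm^2\nu^{5m}\le\nu^m$. The sum $\sum_{1\le m<n/2}m(m/n)^m$ tends to zero. The statement for nodes follows by inverting the bijections.

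**(E3).** A violation gives a set of at least $\xi n$ objects with no copy in some set of at least $\xi n$ nodes. This has probability at most $4^n(1-\xi)^{a\xi n}\le4^ne^{-4n}$. ∎

### E. Proof of Theorem 2

**Upper bound.** Let $a=\lfloor d\rfloor-3$, $t=a-6$ and $\delta=2^{42}e^{-t}$. Take $d_0$ large, so that in particular $e^{-a}\le\delta<a^{-5}$. Use the XOR's of Lemma 2 with $R=n$ as the further symbols, and fix a placement satisfying Lemma 4. Each node holds at most $a+3\le d$ symbols.

W.h.p., the read rates of Lemma 2 satisfy $y_u\le a-2$, $z_g\le1$, and
$$y(S)+z(S')\le X(S)+\delta n\tag{4}$$
for all sets $S$ of objects and $S'$ of XOR's. By the law of large numbers, w.h.p. we also have
$$\Bigl|\sum_iX_i-n\Bigr|\le\delta n,\qquad\sum_i(X_i-5\log a)_+\le2a^{-5}n.\tag{5}$$

We claim that, w.h.p.,
$$X(N(T))\ge|T|-\delta n\quad\text{for all node sets }T\text{ with }|T|\le\xi n.\tag{6}$$
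Only sizes $u=|T|>\delta n$ matter. A sum of $m$ unit exponentials is below $u$ with probability at most $u^m/m!\le(eu/m)^m$. By (E2), $m=|N(T)|$ is at least $au/5$ or at least $n/2$. The number of sets of size $u$ is at most $(e/\delta)^u\le e^{(a+1)u}$. So (6) fails with probability at most
$$\sum_{u>\delta n}e^{(a+1)u}(5e/a)^{au/5}+2^n(2e\xi)^{n/2},$$
which tends to zero for large $a$.

By the max-flow min-cut theorem, the reads can be divided among the copies with node loads at most $1+6\delta$ provided that, for all $S$ and $S'$,
$$y(S)+z(S')\le(1+6\delta)\,|N(S\cup S')|.\tag{7}$$

*Case 1: $|S|\le a^{-5}n$.* We have $z(S')\le\min(|S'|,\delta n)$. Choose $S''\subseteq S'$ of size $\min(|S'|,\lceil\delta n\rceil)$. The left side of (7) is at most $(a-2)|S|+|S''|$, and (E1) applies.

*Case 2: $a^{-5}n<|S|<\xi n$.* By (4) and (5), the left side is at most $(5\log a+3)|S|$. For large $a$ this is at most $\min(a|S|/5,n/2)$, and (E2) applies.

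*Case 3: $|S|\ge\xi n$.* Let $T$ be the set of nodes outside $N(S)$. Then $|T|<\xi n$ by (E3), and $N(T)$ is disjoint from $S$. By (4)–(6), the left side is at most $n-|T|+3\delta n\le(1+6\delta)|N(S)|$.

Thus $\mathcal I\le(1+6\delta)/(1-\delta)\le1+8\delta$, and $\delta\le2^{42}e^{10}e^{-d}$.

**Lower bound.** Let $a_i$ be the number of nodes that can recover $o_i$ alone. A node cannot recover more objects than it has symbols, so $\sum_ia_i\le dn$. Put $L=1+e^{-d}/2$, and suppose $\Lambda(X)\le L$. At least $(X_i-a_iL)_+$ of the demand for $o_i$ must use two or more nodes. Hence
$$nL\ge\sum_iX_i+\sum_i(X_i-a_iL)_+.\tag{8}$$
By convexity, the last sum has mean $\sum_ie^{-a_iL}\ge ne^{-dL}\ge0.8\,ne^{-d}$. Both sums have variance at most $2n$, so (8) fails w.h.p. Therefore $\Lambda(X)>L$ w.h.p. Since $\|X\|_1\to1$ in probability, the claim follows. ∎

### F. Proof of Lemma 5

Choose an integer $b$ with $2^b\ge2h$. Consider a monomial $x_1^{c_1}\cdots x_h^{c_h}$ with $0\le c_i<Q$. Suppose that the $\ell$-digit binary expansions of the $c_i$ have a common run of $b$ zeros. We show that the monomial sums to zero on every line.

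Squaring is an automorphism of $\mathbb F_Q$, and it rotates the digits of each exponent. We may therefore assume that the zeros are the leading digits. The total degree is then below $hQ/2^b\le Q/2$. The restriction to a line is a polynomial of degree below $Q-1$, so it sums to zero over $\mathbb F_Q$.

The fraction of monomials without such a run is at most $(1-2^{-bh})^{\lfloor\ell/b\rfloor}\le Q^{-\gamma}$, for some $\gamma=\gamma(h)>0$ and all $\ell\ge b$. The monomials form a basis of the functions $\mathbb F_Q^h\to\mathbb F_Q$. Hence the line-point incidence matrix has rank at most $Q^{h-\gamma}$ over $\mathbb F_Q$. Its rank over $\mathbb F_2$ is the same. ∎

### G. Proof of Lemma 6

**Construction.** For each $\ell\ge\ell_0$ such that $Q=2^\ell$ satisfies $Q^h\le n$, draw an independent grouping as in Lemma 1. Call it layer $\ell$. Let $U$ be the set of all objects, and take
$$k=nQ^{-h},\qquad M=Q^h,\qquad w=2,\qquad E=(h+1)\ell.$$
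The conclusion of Lemma 1 fails with probability at most $1/Q$. For large $\ell_0$, it holds in all layers with probability at least $0.99$.

A group has at most $\lceil Q^h/60\rceil$ slots. Identify them with fixed positions in an information set of the code of Lemma 5, and set the other information positions to zero. Store those check symbols that are not identically zero. Layer $\ell$ stores at most $124(h+1)\ell\,2^{-\gamma\ell}n$ XOR's. The total is at most $sn$ for large $\ell_0$.

**Routing.** For $\ell\ge\ell_1$, let
$$S_\ell=\{i:Q^{h-3}<\rho_i\le(2Q)^{h-3}\}.$$
Since $\|\rho\|_p\le1$, we have $|S_\ell|<nQ^{-h}$. In particular, layer $\ell$ exists whenever $S_\ell$ is nonempty.

Each $i\in S_\ell$ owns $E$ groups of that layer. In each of them, choose $Q^{h-2}$ punctured lines through the position of $i$. Divide $\rho_i$ equally among these lines, so that each carries rate at most $2^{h-3}/(EQ)$. The chosen lines within a group are disjoint. An object belongs to $2E$ groups of the layer, and a check symbol belongs to one. So the layer reads each symbol at rate at most $2^{h-2}/Q$. Summing over $\ell\ge\ell_1$ completes the proof. ∎

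### H. Proof of Theorem 3

Let $s=\min(d-1,1)$. For every $h\ge4$, take the list of Lemma 6 with parameter $s2^{-h}$. Together these lists contain at most $sn$ XOR's, which we place on distinct nodes. If $a=\lfloor d\rfloor-1$ is large enough for Lemma 4 and at least $16$, place $a$ copies of each object so that (E2) and (E3) hold. Otherwise, place one object on each node. This scheme does not depend on $p$.

Given $p>1$, choose $h$ with $h/(h-3)\le p$, and scale so that $\|\rho\|_p=1$. Let $\ell\ge\ell_0(h,s2^{-h})$ and $\theta=2^{(h-3)\ell}$. Serve the demands above $\theta$ by Lemma 6, using the first copy of each object. This adds at most $2^{h+1-\ell}$ to each node. The remaining demands can be served from their first copies with load at most $\theta$. This proves the bound with a finite $\varepsilon(p,d)$.

When there are $a$ copies, we can serve the remaining demands better. Let $S$ be a set of objects with these demands. If $|S|<\xi n$, then $\rho(S)\le\theta|S|$, and (E2) gives $|N(S)|\ge\sqrt a\,|S|/4$. Otherwise, $\rho(S)\le n\|\rho\|_1$, and (E3) gives $|N(S)|\ge(1-\xi)n$. By max-flow min-cut, these demands can be served with load at most
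$$\max\Bigl(\frac{4\theta}{\sqrt a},\ \frac{\|\rho\|_1}{1-\xi}\Bigr)\le\|\rho\|_1+\frac{4\theta+4}{\sqrt a}.$$
We may therefore take
$$\varepsilon(p,d)=\min_{\ell\ge\ell_0}\Bigl(2^{h+1-\ell}+\frac{4\cdot2^{(h-3)\ell}+4}{\sqrt a}\Bigr).$$
For $d\ge2$, the number $\ell_0$ does not depend on $d$. Hence $\varepsilon(p,d)\to0$ as $d\to\infty$. ∎

### I. Proof of Theorem 4

We may assume $p=h/(h-3)$. Use the random construction of Appendix G. Enlarge $\ell_0$ so that $124E\le\sqrt Q$ for all $\ell\ge\ell_0$ and $\sum_{\ell\ge\ell_0}2^{-\ell/8}\le1/100$.

We regard punctured lines as sets of positions in groups, so they do not depend on the random bijections. Layer $\ell$ has at most $124EnQ^h\le nQ^{h+1}$ of them. Call a family $F$ of punctured lines *admissible* if its members within each group are disjoint, and it has at most $nQ^{-3/2}$ members in each layer $\ell$. The routing of Appendix G uses at most $EnQ^{-2}$ lines in layer $\ell$. So the family it uses is admissible, as is every subfamily.

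**Step 1: Sparsity.** Let $c=8(h+5)$. We show that, with probability at least $4/5$,
$$\text{for every nonempty admissible }F,\text{ fewer than }|F|/2\text{ objects lie on }c\text{ or more members of }F.\tag{9}$$
Let $f=|F|$ and $x=f/n\le1/100$. Write $Q_A$ for the value of $Q$ in the layer of a line $A$, and let $\lambda=\frac1n\sum_{A\in F}Q_A$. Then
$$\lambda\le\sum_\ell Q\min(x,Q^{-3/2})\le x^{1/4}\sum_\ell Q^{-1/8}\le x^{1/4}.$$

An object on $c$ members of $F$ meets them in $c$ different partitions. In one partition, $j$ given objects all fall into a given fraction $\mu$ of the slots with probability at most $\mu^j$. The partitions are independent, and their covered fractions sum to at most $\lambda$. Hence $\lceil f/2\rceil$ given objects each lie on at least $c$ members with probability at most $\lambda^{c\lceil f/2\rceil}\le x^{cf/8}$. There are at most $(2e/x)^f$ choices of these objects.

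Next we count the admissible families of size $f$. By the inequality of arithmetic and geometric means, each satisfies $\prod_{A\in F}Q_A\le(\lambda/x)^f\le x^{-f}$. On the other hand,
$$\sum_{|F|=f}\ \prod_{A\in F}Q_A^{-(h+2)}\le\frac1{f!}\Bigl(\sum_\ell\frac nQ\Bigr)^f\le(e/x)^f.$$
So there are at most $(ex^{-(h+3)})^f$ such families.

The probability of a violation of size $f$ is therefore at most $(2e^2x)^f\le0.15^f$. These bounds sum to less than $1/5$. Fix groupings that satisfy both (9) and Lemma 6.

**Step 2: Rounding.** Let $\rho\ne0$ be integral. Serve the demands of size at most $2^{(h-3)\ell_0}\|\rho\|_p$ from the plain copies. Route the others as in Lemma 6, after scaling. Each symbol is now read at rate $O_{h,s}(\|\rho\|_p)$.

Let $F$ be the family of lines carrying a nonintegral rate, and suppose it is nonempty. Demands are integers, so an owner with a line in $F$ has at least two. Thus at most $|F|/2$ owners are involved. Hold fixed the total rate of each such owner, and the read rate of each object lying on at least $c$ members of $F$. By (9), these are fewer than $|F|$ linear constraints on the rates in $F$. We can therefore move those rates in a nonzero direction, preserving the constraints, until one first becomes an integer. Repeat until $F$ is empty.

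Each line ends at the floor or ceiling of its original rate. The read rate of an object stays fixed until it lies on fewer than $c$ members of $F$, so it increases by less than $c$. A check symbol lies on at most one chosen line, so its rate increases by less than $1$. ∎

### J. Proof of Theorem 5

**(a)** At least half of the objects have at most $2d$ copies. Each copy serves a rate of at most $L$.

**(b)** Let $r_g$ be the number of objects occurring in the stored symbol $g$. Then $\sum_i\sum_{g\ni i}1/r_g\le dn$. Let $G$ be the set of objects with $\sum_{g\ni i}1/r_g\le2d$, so that $|G|\ge n/2$.

Let $x_{ig}\le L$ be the rate at which $o_i$ is recovered through $g$. For $i\in G$, the Cauchy–Schwarz inequality gives
$$\rho_i^2\le\Bigl(\sum_{g\ni i}\frac{x_{ig}}{r_g}\Bigr)\Bigl(\sum_{g\ni i}x_{ig}r_g\Bigr)\le2dL\sum_{g\ni i}x_{ig}r_g.$$
The sum $\sum_{i,g}x_{ig}r_g$ is the total read rate of all symbols, which is at most $dnL$. Summing over $i\in G$ gives the claim.

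**(c)** Keep each node independently with probability $\theta=1/(4d)$. The expected number of symbols kept is at most $n/4$, and hence so is the expected number of recoverable objects. Let $G$ be the set of objects recoverable with probability at most $1/2$. Then $|G|\ge n/2$.

Fix $i\in G$ with $\rho_i>0$. Let $q_i\ge1$ be the mean size of its recovery sets, weighted by traffic. At least $\rho_i/2$ of its demand uses sets of size at most $2q_i$. Take a maximal disjoint family of such sets, with $m$ members. Its union has at most $2q_im$ nodes and meets every such set. Hence $\rho_i/2\le2q_imL$.

The members of the family are kept independently, each with probability at least $\theta^{2q_i}$. Since $i\in G$, we get $1-\exp(-m\theta^{2q_i})\le1/2$, and so $m\le(4d)^{2q_i}$. Therefore
$$\rho_i/L\le4q_i(4d)^{2q_i}\le(8d)^{2q_i}.$$
Take logarithms, multiply by $\rho_i$, and use $\sum_i\rho_iq_i\le nL$. ∎

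### K. Proof of Corollary 2

**Impossibility.** Scale so that $\|\rho\|_1=1$, and give the highest ranks to the set $G$ of Theorem 5. If $\beta>0$, then $\max_i\rho_i\to\infty$, and part (a) applies. If $\beta\ge1/2$, then $\|\rho\|_2\to\infty$. The set $G$ accounts for at least half of $\sum_i\rho_i^2$, so part (b) applies.

If $\beta\ge1$, the top $\lceil\sqrt n\rceil$ objects carry demand at least $(1/2-o(1))n$. Those among them with $\rho_i\le n^{1/4}$ carry $o(n)$. Part (c) gives
$$(1/2-o(1))\log_+(n^{1/4}/L)\le2L\log(8d),$$
so $L=\Omega(\log n)$ for fixed $d$.

**Achievability.** The case $\beta=0$ needs no redundancy. If $p\beta<1$, the ratio $\|\rho\|_p/\|\rho\|_1$ is bounded independently of $n$ and of the ranking. So Theorem 3 handles $\beta<1$.

For simple recoveries and $\beta<1/2$, choose $p>2$ with $p\beta<1$, and scale so that $\|\rho\|_p=1$. For each $j\ge j_0$ with $2^{pj}\le n$, apply Lemma 1 to the set of all objects, with
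$$k=n2^{-pj},\qquad M=2^{pj},\qquad w=j^22^j,\qquad E=\lceil(p+1)j\rceil.$$
Store the XOR of each nonempty group. Layer $j$ fails with probability at most $2^{-j}$ and stores $O_p(j^52^{-(p-2)j}n)$ XOR's. For large $j_0$, all layers succeed with positive probability, and there are at most $\min(d-1,1)n$ XOR's. Place one object and at most one XOR on each node.

Fewer than $n2^{-pj}$ objects have $2^j<\rho_i\le2^{j+1}$. Divide their demands equally among the groups they own in layer $j$. This reads each XOR at rate at most $1$, and each object at rate at most $2E\cdot2^{j+2}/D=8/j^2$. Serve the demands of size at most $2^{j_0}$ directly. Every node then has load at most $2^{j_0}+1+8\sum_jj^{-2}$. ∎

## References

[1] M. F. Aktaş, A. Behrouzi-Far, E. Soljanin and P. Whiting, "Evaluating load balancing performance in distributed storage with redundancy," *IEEE Trans. Inf. Theory*, 2021. arXiv:1910.05791.

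[2] M. F. Aktaş and E. Soljanin, "Controlling data access load in distributed systems," arXiv:2312.10360, 2023.

[3] M. Aktaş, G. Joshi, S. Kadhe, F. Kazemi and E. Soljanin, "Service rate region: A new aspect of coded distributed system design," *IEEE Trans. Inf. Theory*, 2021. arXiv:2009.01598.

[4] Y. Azar, A. Z. Broder, A. R. Karlin and E. Upfal, "Balanced allocations," *SIAM J. Comput.*, 1999.

[5] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai, "Batch codes and their applications," in *Proc. STOC*, 2004.

[6] A. G. Dimakis, A. Gál, A. S. Rawat and Z. Song, "Batch codes through dense graphs without short cycles," arXiv:1410.2920, 2014.

[7] S. Kopparty, O. Meir, N. Ron-Zewi and S. Saraf, "High-rate locally correctable and locally testable codes with sub-polynomial query complexity," *J. ACM*, 2017. arXiv:1504.05653.

[8] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," in *Proc. STOC*, 2000.

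[9] L. Breslau, P. Cao, L. Fan, G. Phillips and S. Shenker, "Web caching and Zipf-like distributions: Evidence and implications," in *Proc. INFOCOM*, 1999.

[10] H. Buhrman, P. B. Miltersen, J. Radhakrishnan and S. Venkatesh, "Are bitvectors optimal?" *SIAM J. Comput.*, 2002.

[11] A. Östlin and R. Pagh, "One-probe search," in *Proc. ICALP*, 2002.

[12] A. Guo, S. Kopparty and M. Sudan, "New affine-invariant codes from lifting," in *Proc. ITCS*, 2013. arXiv:1208.5413.

[13] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, 1981.
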